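# Split-Proof ZKP Markets with Provers of Unbounded Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an open market for zero-knowledge proofs (ZKPs), a crowd of small provers may be one large prover under many names. We ask whether a market can remove the gain from such splitting, for provers of every size, and remain efficient when competition is real. We use the Prooφ model, with one task per user, linear proving costs, bounded values and slashing. Attacks consist of arbitrary prover bids; fake user tasks and collusion are not covered.

We give a prior-free, budget-balanced mechanism that is truthful for users and in which no prover gains by splitting or by misreporting its cost or capacity, whatever the outcome of the coins. With $n$ users and largest capacity $s$, its expected welfare loss is at most $2s+\tilde O(n^{2/3})$. If provers maximize expected utility and cannot overstate their total capacity, a second mechanism loses $O(s+\log n)$, and a loss of $\Omega(\min\{s,n\})$ is necessary.

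We also show that any such market with $o(n)$ loss on unit-capacity provers must approach monopoly pricing when one large prover faces i.i.d. users, and cannot be both deterministic and symmetric in the users. No such market exists if users can also hold and split arbitrarily many tasks.

## 1 Introduction

A ZKP market matches users who need proofs with provers who can generate them. Wang et al. [1] formalized this setting and proposed Prooφ, a trade-reduction auction that is budget-balanced and elicits values and costs truthfully. They observe that provers can profit by understating capacity or by splitting into several identities. They argue that the latter is benign, because a profitable split increases welfare [1, Proposition 6]. However, their own example of understated capacity can be turned into a harmful split.

**Example 1.** Take tasks with values $(10,10,10,10,9,9,1,1)$ and provers with (capacity, cost) pairs $(4,0),(2,1),(2,10)$. Prooφ gives four tasks to the first prover, who earns $4$, and welfare is $40$. If this prover instead submits $(1,0)$ and $(3,10)$, it proves one task and earns $10$. Only three users are served, and welfare falls to $28$.

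The difficulty goes beyond this mechanism. An efficient market must respond to competition among provers, and a large enough prover can stage that competition at a price of its choice. Capping the capacity of each bid does not prevent this, because identities are free.

**This work.** We ask whether an efficient ZKP market can make splitting useless to a prover *of any size*. We show that it can, and that the answer depends on an asymmetry in the model of [1]: provers may be large, but each user has one task.

### 1.1 ZKP Market Model

There are $n$ users with values $f_i\in[0,1]$. Prover $j$ has an integer capacity $s_j\ge1$ and a unit cost $p_j\in[0,1]$. The mechanism has no prior on these quantities and no bound on capacities. It is *split-proof* if no prover gains by replacing its truthful bid with any finite set of prover bids. This includes misreporting cost or capacity in a single bid.

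We write $K$ for the number of efficient trades, $s^*$ for the largest capacity of a prover used in them, and $s_{\max}$ for the largest capacity overall.

### 1.2 Our Core Market Mechanism: Residual

A list of prices $w_1\ge w_2\ge\cdots$ defines a *demand curve* $D(z)=|\{k:w_k\ge z\}|$. Given a set $X$ of prover bids, consider those with cost at most $z$. Let $S_X(z)$ be their total capacity and $t_X(z)$ their largest capacity, or $0$ if there are none. Define the residual demand and its padded version by

$$E_X(z)=D(z)-S_X(z),\qquad R_X(z)=\big(E_X(z)-t_X(z)\big)^+ .$$

A prover whose competitors are $X$ is offered the following payment for $q$ tasks:

$$T_X(q)=\int_0^1\min\{q,R_X(z)\}\cdot\mathbf 1[q\le E_X(z)]\,dz. \tag{1}$$

We write $T_{-j}$ when $X$ contains all bids except $j$.

> **Procurement rule for a demand curve $D$**
>
> - Sort the prover bids so that $p_1\le p_2\le\cdots$. Give bid $j$ the quota
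> $$g_j=\min\Big\{s_j,\ \Big(D(p_j)-\sum_{i<j}s_i-\max_{i<j}s_i\Big)^+\Big\}.$$
> - Bid $j$ proves $q_j$ tasks and is paid $T_{-j}(q_j)$, where $q_j$ is the largest maximizer of $T_{-j}(q)-p_jq$ over $q\in\{0,\dots,g_j\}$. Let $Q=\sum_jq_j$.

> **The Residual mechanism** (for $n\ge2$)
>
> - Sample a uniformly random set $A$ of $r=\lceil(n^2\ln n)^{1/3}\rceil$ users. They are not served and pay nothing. Let $F_A(z)$ and $F_B(z)$ count the sampled and unsampled bids that are at least $z$.
> - Set $D(z)=(\lfloor nF_A(z)/r\rfloor-2r)^+$. If $D(z)>F_B(z)$ for some $z$, cancel the round.
> - Otherwise run the procurement rule for $D$ and serve the $Q$ highest unsampled users. Each pays its *critical bid*, the infimum of the bids with which it would be served.

Each part of (1) has a purpose. The area under residual demand is a Vickrey payment, which splitting cannot increase. The indicator caps the price of each task at the uniform price that a monopolist on the residual demand could charge for $q$ tasks, and this balances the budget. The cap alone could lead many provers to withhold capacity at once. The padding $t_X$ ensures that at most one does.

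**Example 2.** Run the procurement rule on Example 1, with the true demand curve and prices in $[0,10]$. The quotas are $(4,0,0)$ and $T_{-1}(q)=q+8\min\{q,2\}$ for $q\le4$. The first prover proves four tasks and earns $20$. The split of Example 1 earns $9$.

For every sample, Residual is individually rational, budget-balanced, truthful for users and split-proof (Propositions 1–3). Its expected welfare is at least a $1-(2s^*+4r+2)/K$ fraction of the optimum (Proposition 4). Prooφ guarantees $1-s^*/K$ when nobody attacks it.

### 1.3 The Cost of Split-Proofness

Consider any individually rational, budget-balanced, truthful and split-proof mechanism.

**Monopoly pricing.** If it loses $o(n)$ when all provers have unit capacity, then it must give a lone large prover almost its full monopoly profit. With i.i.d. atomless values, the prices that users face in that market must be almost profit-maximizing (Proposition 5).

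**Randomization.** If it is deterministic and treats users symmetrically, as Prooφ does, then it loses at least $n/64$ on some market of unit-capacity provers (Proposition 6).

**Dependence on capacity.** It must lose $\Omega(s)$ on some market with capacities at most $s\le n$ (Proposition 7). A second mechanism, Leader, loses $O(s_{\max}+\log n)$. It is split-proof in expectation, provided that provers cannot overstate their total capacity (Proposition 9).

**Large users.** If users may also hold many tasks and must not gain by splitting them, then large markets do not help. On a simple family of markets with only unit traders, the mechanism's worst-case welfare ratio is within a factor of $12$ of that of a random posted price (Proposition 8).

## 2 Related Work

**Double auctions.** Prooφ extends McAfee's trade reduction [2]. Chu [3] balances the budget with multi-unit sellers by adding a phantom buyer, and our term $t_X$ is a bid-dependent form of his padding. MUDA [4] is truthful and asymptotically efficient for multi-unit traders. Its guarantees assume one identity per trader.

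**False-name-proof mechanisms.** The closest earlier mechanisms are the threshold-price double auctions of Yokoo, Sakurai and Matsubara [5] and Sakurai and Yokoo [6]. They resist false names but fix a price in advance, so they can lose all welfare. We know of no earlier prior-free, budget-balanced double auction that is asymptotically efficient and resists splitting by sellers of unbounded size.

Our use of bid-independent payment schedules follows Yokoo [7]. Vickrey payments as areas under residual curves appear in Ausubel [8], and their resistance to false names for substitutes is due to [9]. Pan et al. [10] characterize non-wasteful Sybil-proof mechanisms for a single good. Garimidi, Neuder and Roughgarden [11] study Sybil-proof procurement of a fixed amount of work. Zhang et al. [12] prove that adaptive clinching is Sybil-proof when budgets cannot be overstated, and apply it to trading with a liquidity pool.

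| Mechanism | Split-proof | Welfare guarantee |
|---|---|---|
| Prooφ [1] | no | ratio $1-s^*/K$ |
| MUDA [4] | not claimed | ratio $1-O(s_{\max}\sqrt{\ln K/K})$ |
| Threshold price [5, 6] | yes | none in the worst case |
| Residual | for every coin outcome | ratio $1-(2s^*+\tilde O(n^{2/3}))/K$ |
| Leader | in expectation, if capacity is not overstated | loss $6s_{\max}+O(\log n)$ |

**Competitive auctions and bilateral trade.** Learning prices from a sample and cancelling when the remaining bidders cannot support them are ideas from Goldberg et al. [13]. Proposition 6 reduces to their two-value argument against deterministic auctions. The last step of Proposition 8 is a discrete form of the reasoning behind Hagerty and Rogerson's posted-price theorem [14].

## 3 Model

### 3.1 ZKP Market

We follow [1] and normalize its upper bound on values to $1$. The auctioneer is trusted. The number of users served equals the number of tasks assigned, and a prover's capacity may be used in part. A prover's utility is its payment minus $p_j$ per task. A user's utility is its value, if served, minus its payment.

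Sort the values as $f_1\ge\cdots\ge f_n$. Let $c_1\le c_2\le\cdots$ be the costs of the individual units of capacity, with $c_k=\infty$ beyond the total supply. Ties follow a fixed order on bids, and the maximum of an empty set of indices or capacities is $0$. Then

$$K=\max\{k:c_k\le f_k\},\qquad \mathrm{OPT}=\sum_{k\le K}(f_k-c_k)\le K.$$

*Welfare* is the value of the served users minus the cost of their proofs. The *loss* is $\mathrm{OPT}$ minus expected welfare. A *unit market* is one in which every prover has capacity $1$.

### 3.2 Threat Model

A prover with true parameters $(s,p)$ may know all other bids and may submit any finite set of prover bids. It can complete at most $s$ tasks in total. As in [1], each identity deposits $1$ per unit of declared capacity and forfeits the deposit if it does not complete its assignment. An attack is *capped* if the declared capacities sum to at most $s$.

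Each user submits one bid. We do not address fake user bids or coalitions.

### 3.3 Desiderata

**Definition 1.** A mechanism is *individually rational* (IR) if truthful bidders have nonnegative utility. It is *budget-balanced* (BB) if user payments cover prover payments. It is *user dominant-strategy incentive compatible* (UDSIC) if bidding the true value is optimal for each user, whatever the other bids.

**Definition 2.** A mechanism is *split-proof* if, for every $(s,p)$ and all other bids, no attack gives a prover more utility than the single bid $(s,p)$.

Definition 2 implies both prover incentive compatibility and prover Sybil proofness in the sense of [1]. A property holds *ex post* if it holds for every outcome of the coins.

## 4 Analysis of the Core Mechanism

Propositions 1–3 fix the sample $A$, so they hold ex post.

**User incentive compatibility.** A served user has no influence on the demand curve shown to provers.

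**Proposition 1.** *Residual is UDSIC and IR for users. Each served user pays at least $w_Q$, where $w$ is the price list of $D$.*

*Proof.* A sampled user gets zero whatever it bids. An unsampled user cannot change $D$ or the output of the procurement rule. Raising its bid can only increase $F_B$ and improve its rank. Its winning bids therefore form an upper interval, and charging the critical bid is truthful and IR.

With any winning bid, the round is not cancelled, so $F_B(w_Q)\ge D(w_Q)\ge Q$. The user is among the $Q$ highest unsampled users, so that bid is at least $w_Q$. The next proof shows that $w_Q$ exists. ∎

**Budget balance.** No prover is paid more than $w_Q$ per task.

**Proposition 2.** *If $Q>0$, then $w_Q$ exists and $T_{-j}(q_j)\le q_jw_Q$ for every $j$. Hence Residual is BB.*

*Proof.* Let $\ell$ be the last bid with positive quota. Then $Q\le\sum_{i<\ell}s_i+g_\ell\le D(p_\ell)$, so $w_Q$ exists and $w_Q\ge p_\ell$. For $z>w_Q$ we have $D(z)<Q$ and $S_{-j}(z)\ge Q-q_j$. Thus $E_{-j}(z)<q_j$ and the integrand in (1) vanishes. For $z\le w_Q$ it is at most $q_j$. Now apply Proposition 1. ∎

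**Split-proofness.** We show that quotas never hurt a truthful prover, and that merging identities never lowers their payment.

**Proposition 3.** *Residual is split-proof and IR for provers.*

*Proof.* Both $D$ and the cancellation decision depend only on user bids, so it suffices to analyze the procurement rule. Let $O$ be the other provers' bids.

*Step 1: a truthful prover $(s,p)$ earns $\max_{0\le q\le s}\,(T_O(q)-pq)$.* Let $g$ be its quota and suppose $g<q\le s$. For $z\ge p$, every earlier bid has cost at most $z$, so $R_O(z)\le g$. The integrand for $q$ is then no larger than that for $g$. For $z<p$, it is larger by at most $q-g$. Hence $T_O(q)-pq\le T_O(g)-pg$, which proves the claim. Taking $q=0$ gives IR.

*Step 2: no attack earns more.* An identity that defaults gains nothing, since its payment is at most its number of tasks and hence at most its deposit. Let $Y$ be the attacker's identities that receive and complete a positive assignment, and let $q=\sum_{k\in Y}q_k\le s$. We may assume $Y\neq\emptyset$. By Step 1, it suffices to show

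$$\sum_{k\in Y}T_{-k}(q_k)\le T_O(q). \tag{2}$$

We compare the integrands at each $z$. Let $\ell$ be the last member of $Y$ in the sorted order.

**Case 1: $z<p_\ell$.** All other members of $Y$, and all bids of $O$ with cost at most $z$, precede $\ell$. Therefore

$$0<q_\ell\le g_\ell\le D(z)-S_O(z)-(q-q_\ell)-t_O(z).$$

This gives $q\le R_O(z)\le E_O(z)$. The right integrand equals $q$, and the left one is at most $q$.

**Case 2: $z\ge p_\ell$.** Suppose some $k\in Y$ has a positive integrand, as otherwise there is nothing to prove. All members of $Y$ have cost at most $z$, so

$$q_k\le E_{-k}(z)\le E_O(z)-(q-q_k).$$

Thus $q\le E_O(z)$, and the right integrand equals $\min\{q,R_O(z)\}$. Since $t_{-k}(z)\ge t_O(z)$, the integrand of $k$ is at most $R_O(z)-(q-q_k)$. The other integrands sum to at most $q-q_k$. The left side is therefore at most $R_O(z)$, and it is also at most $q$. ∎

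**Efficiency.** At most one prover withholds capacity, and its own optimality bounds the harm that it does.

**Lemma 1.** *Let $\hat K=\max\{k:c_k\le w_k\}$, and let $\hat s$ be the largest capacity of a bid that owns one of the first $\hat K$ units. If $1\le H\le\hat K-2\hat s$, then $Q\ge H$. Moreover, serving users with values $u_1\ge\cdots\ge u_Q\ge w_Q$ gives welfare at least $\sum_{k\le H}(u_k-c_k)$.*

*Proof.* If a bid has positive quota, then every earlier bid $i$ has $g_i=s_i$. So the quotas cover exactly the $G=\sum_jg_j$ cheapest units. If $G<\hat K$, the owner $j$ of unit $G+1$ has $g_j<s_j$ and $D(p_j)\ge\hat K$, whence

$$G=\sum_{i<j}s_i+g_j\ge D(p_j)-\max_{i<j}s_i\ge\hat K-\hat s.$$

In all cases $G\ge\hat K-\hat s>0$.

Let $\ell$ be the last bid with positive quota and put $\theta=p_\ell=c_G$. Then $D(\theta)\ge G+\max_{i<\ell}s_i$. This implies $G\le\hat K$, $w_G\ge\theta$, and

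$$R_{-j}(z)\ge g_j\qquad\text{for all }j\le\ell\text{ and }z<\theta. \tag{3}$$

Let $d$ be a bid of largest capacity among $1,\dots,\ell$, and consider $j\le\ell$ with $j\ne d$. If $z\ge\theta$ and $R_{-j}(z)>0$, then $E_{-j}(z)>s_d\ge g_j$. With (3), this shows that for $q\le g_j$,

$$T_{-j}(q)=\theta q+\int_\theta^1\min\{q,R_{-j}(z)\}\,dz.$$

As $p_j\le\theta$, the rule selects $q_j=g_j$. Hence $Q-q_d=G-g_d\ge\hat K-2\hat s\ge H$.

For bid $d$, inequality (3), the optimality of $q_d$ and Proposition 2 give $g_d(\theta-p_d)\le q_d(w_Q-p_d)$. Equivalently,

$$(g_d-q_d)(\theta-p_d)\le q_d(w_Q-\theta). \tag{4}$$

The welfare equals

$$\sum_{k\le Q}(u_k-\theta)+\sum_{k\le G}(\theta-c_k)-(g_d-q_d)(\theta-p_d).$$

By (4), the last $q_d$ terms of the first sum cover the subtracted quantity. At least $H$ terms remain in each sum, and all are nonnegative. Keeping the first $H$ of each proves the lemma. ∎

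We use Hoeffding's inequality [15]: the mean of $r$ binary samples, drawn with or without replacement, exceeds its expectation by more than $\varepsilon$ with probability at most $e^{-2r\varepsilon^2}$. The same bound holds for the lower tail.

**Proposition 4.** *If $K\ge1$, the expected welfare of Residual is at least*

$$\Big(1-\frac{2s^*+4r+2}{K}\Big)\mathrm{OPT}.$$

*In particular, its loss is at most $2s^*+4r+2$.*

*Proof.* Welfare is always nonnegative, by IR and BB. We may thus assume $H:=K-3r-2s^*\ge1$. Let $F=F_A+F_B$. By Hoeffding's inequality and a union bound over at most $n$ thresholds, the event

$$|nF_A(z)/r-F(z)|\le r\quad\text{for all }z$$

has probability at least $1-2ne^{-2r^3/n^2}\ge1-2/n$.

On this event $F-3r\le D\le(F-r)^+\le F_B$. So the round is not cancelled, $K-3r\le\hat K\le K$, and $\hat s\le s^*$. Lemma 1 applies with $u_k$ the $k$-th highest unsampled value. For $k\le H$ we have $u_k\ge f_{k+r}\ge c_K$, and these $H$ users include every unsampled user of rank at most $H$. Welfare is therefore at least

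$$\sum_{k\le H}(f_k-c_k)-\sum_{k\le H,\ k\in A}(f_k-c_K).$$

The first sum is at least $(H/K)\mathrm{OPT}$, because $f_k-c_k$ is nonincreasing. The second is nonnegative and has expectation at most $(r/n)\mathrm{OPT}$. The expected ratio is thus at least $(1-2/n)H/K-r/n$, and the claim follows from $n\ge K$. ∎

## 5 Limits of Split-Proof Markets

Call a mechanism *admissible* if it is IR, BB, UDSIC and split-proof against capped attacks, all in expectation. Both of our mechanisms are admissible.

### 5.1 Monopoly Pricing

**Lemma 2.** *Suppose an admissible mechanism has loss at most $L$ on all unit markets with $n$ users. Then a lone prover $(s,p)$ facing $n$ users has expected utility at least $k(f_k-p)-2\sqrt{kL}$ for every $k\le\min\{s,n\}$.*

*Proof.* Fix $\delta>0$. If $f_k-\delta\ge p$, let the prover submit $k$ bids $(1,f_k-\delta)$. In the resulting unit market, an outcome with $Q$ trades loses at least $\delta(k-Q)$, so $\mathbb EQ\ge k-L/\delta$. By IR, the identities receive at least $(f_k-\delta)\mathbb EQ$ in total. The attack earns at least

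$$(f_k-\delta-p)(k-L/\delta)\ge k(f_k-p)-k\delta-L/\delta,$$

and so does the truthful bid. If $f_k-\delta<p$, the right side is negative and the bound follows from IR. Now optimize over $\delta$. ∎

Suppose values are independent and atomless, and let $x_i(f)$ be the probability that user $i$ is served when its value is $f$. By Myerson's lemma [16], UDSIC and IR imply that $x_i$ is nondecreasing and that the expected payment is at most $fx_i(f)-\int_0^fx_i$. Define the *effective price* $\tau_i\in[0,1]$ as an independent random variable with distribution function $x_i$ almost everywhere, with any remaining mass at $1$. The user is served as if it were offered $\tau_i$, and pays no more in expectation.

**Proposition 5.** *Under the hypothesis of Lemma 2, let a lone prover $(n,p)$ face $n$ users with i.i.d. atomless values. Put $\pi(z)=(z-p)\Pr[f\ge z]$ and $\pi^*=\max_z\pi(z)$. Then*

$$\frac1n\sum_i\mathbb E\big[\pi^*-\pi(\tau_i)\big]\le2\sqrt{L/n}.$$

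*Proof.* By BB, the prover's expected utility is at most $\sum_i\mathbb E\pi(\tau_i)$. Let $z^*$ maximize $\pi$, and apply Lemma 2 with $k$ equal to the number of values that are at least $z^*$ (or IR, if $k=0$). Taking expectations, the utility is at least $n\pi^*-2\sqrt{nL}$. ∎

For uniform values, $p=0$ and $L=o(n)$, effective prices concentrate at $1/2$. The mechanism then obtains a $3/4+o(1)$ fraction of the expected optimum, just as an unregulated monopoly does.

### 5.2 Randomization

In a deterministic UDSIC mechanism, each user faces a critical price that depends on the other bids. Call the mechanism *symmetric* if, for fixed prover bids, this price is one common function of the multiset of other user bids.

**Proposition 6.** *For every $n\ge2$, a deterministic, symmetric, admissible mechanism has worst-case loss at least $n/64$ on unit markets with $n$ users.*

*Proof.* Suppose the worst-case loss is $L<n/64$. Let a lone prover $(n,0)$ face $h$ users of value $1$ and $n-h$ users of value $1/2$. By Lemma 2 and BB, the users pay more than $\max\{h,n/2\}-n/4$ in total.

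Let $\tau(h)$ be the critical price of a user who sees $h$ other high bids. By IR and UDSIC, winners pay at most their critical price and losers pay at most zero. The profile $h=0$ forces $\tau(0)\le1/2$, and the profile $h=n$ forces $\tau(n-1)>1/2$.

Choose $h$ with $\tau(h-1)\le1/2<\tau(h)$. At this profile the low users lose and each high user pays at most $1/2$. Revenue is at most $h/2\le\max\{h,n/2\}-n/4$, a contradiction. ∎

### 5.3 Dependence on Capacity

**Proposition 7.** *For $1\le s\le n$, every admissible mechanism has worst-case loss at least $s/200$ on markets with $n$ users and capacities at most $s$.*

*Proof.* Let $L$ be this worst-case loss. Let a lone prover $(s,0)$ face $s$ users with independent uniform values and $n-s$ users of value $0$. The expected loss is $\sum_i\mathbb E\tau_i^2/2\le L$, summed over the uniform users. By Cauchy–Schwarz, expected revenue is at most $\sum_i\mathbb E\tau_i\le\sqrt{2sL}$.

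Lemma 2, applied to the users of value at least $1/2$, shows that expected revenue is at least $s/4-2\sqrt{sL}$. Hence $L\ge s/(16(2+\sqrt2)^2)>s/200$. ∎

### 5.4 Large Users

In this subsection only, a user $(d,f)$ has $d$ tasks of value $f$ each. It may submit any set of user bids with at most $d$ tasks in total.

**Proposition 8.** *Suppose a mechanism is IR, BB and split-proof for both users and provers, in expectation and against capped attacks. Let $n\ge1$ and $M\ge3$. For $0\le i<M$, let market $i$ have $n$ single-task users of value $(i+1)/M$ and $n$ unit provers of cost $i/M$. On one of these markets, expected welfare is at most $\frac{12}{M+1}\mathrm{OPT}$.*

A uniformly random posted price obtains $\mathrm{OPT}/M$ on each of these markets. With single-task users, Residual obtains $(1-o(1))\mathrm{OPT}$ on all of them as $n$ grows.

*Proof.* Put $\delta=1/M$, and let $\alpha n$ be the least expected number of trades over these markets. We merge one side and then the other.

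Fix $i\le M-3$, and let a prover $(n,i\delta)$ face $n$ single-task users of value $(i+2)\delta$. By splitting into unit bids of cost $(i+1)\delta$, it creates market $i+1$ and earns at least $\delta\alpha n$. Its truthful utility is thus at least this much. By IR and BB it is at most the welfare $2\delta\,\mathbb EQ$, so $\mathbb EQ\ge\alpha n/2$.

Now let a user $(n,(i+3)\delta)$ face this prover. It can create the preceding market by splitting, so its truthful utility is at least $\delta\alpha n/2$. Exchanging the roles of the two sides gives the same bound for the prover.

Consider the two-party markets with $n$ units on each side, in which value and cost are multiples of $\delta$ that differ by $h\delta$. Let $U_h$ be the least expected utility of either party in such a market. We have shown that $U_3\ge\delta\alpha n/2$.

By BB, each market with gap $h\delta$ has $\mathbb EQ\ge2U_h/(h\delta)$. When the gap is $(h+1)\delta$, either party can shade its bid by $\delta$, so

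$$U_{h+1}\ge U_h+\delta\cdot\frac{2U_h}{h\delta}=\frac{h+2}{h}\,U_h.$$

It follows that $U_M\ge\frac{M(M+1)}{12}U_3\ge\frac{(M+1)\alpha n}{24}$. Since $2U_M\le n$, we obtain $\alpha\le12/(M+1)$. ∎

## 6 A Sharper Bound for Capped Attacks

The Sybil analysis in [1] assumes that a prover divides its true capacity among its identities. Under this restriction, the sampling term can be reduced to $O(\log n)$. The idea is to offer the largest prover a deal that dominates all its attacks, and to use sampling only when the other provers cannot set a price.

Let $n\ge2$, $\Lambda=\ln(2n)$ and $m(l)=11\sqrt{l\Lambda}$. Define the reserve prices

$$\rho_k=\max_{k<l\le n}\Big\{f_l-\frac{(k+m(l)-l)^+}{k}\Big\}-\frac1n\quad(1\le k<n),$$

and $\rho_k=-\infty$ for $k\ge n$. For $k<n$, the reserve $\rho_k$ is at most $f_{k+1}$ and depends only on $f_{k+1},\dots,f_n$.

Let $t$ be the largest declared capacity and put $b=4t+\lceil16\Lambda\rceil$. If exactly one bid has capacity $t$, call it the *leader*. Let $c^-_k$ be the sorted unit costs without the leader. Define

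$$I=\max\{k:c_{k+t}\le\rho_k\},\qquad V=(I-b)^+,\qquad J=\max\{k:c^-_k\le\rho_k\}.$$

Since $c_k^-\le c_{k+t}$, we have $J\ge I$.

> **The Leader mechanism**
>
> - Each non-leader bid $j$ is assigned its units among the $V$ cheapest. It is paid $p_jy_j(p_j)+\int_{p_j}^1y_j(z)\,dz$, where $y_j(z)$ is its assignment if its cost is changed to $z$.
> - If there is no leader, or if $J\ge b$, the round is *competitive*. The leader, if any, is offered $\max_{k\ge J}\rho_k$ per task, and proves $t$ tasks if this covers its declared cost. The $Q$ highest users are served, where $Q$ is the total assignment.
> - Otherwise $V=0$, and the round is a *monopoly round*. Fair coins divide the users into two sides. A side is *open* if, for every $k\le n$, it contains at least $k/2-\sqrt{k\Lambda}$ of the $k$ highest users.
> - In a monopoly round, each open side runs the procurement rule with the leader alone and demand curve $\lfloor a(z)-\sqrt{8a(z)\Lambda}\rfloor^+$, where $a(z)$ counts the bids of at least $z$ on the other side. The leader has capacity $\lceil t/2\rceil$ on the first side and $\lfloor t/2\rfloor$ on the second. Each side serves its highest users.
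> - Served users pay their critical bids.

**Proposition 9.** *Leader is ex post IR, BB and UDSIC. It is split-proof in expectation against capped attacks, and its loss is at most $6s_{\max}+O(\log n)$.*

The proof is in Appendix A. By Proposition 7, the loss is optimal up to a constant factor when $\log n\le s_{\max}\le n$.

## 7 Conclusions and Future Work

A ZKP market with single-task users can make splitting useless to provers of every size and still be nearly efficient when there are many trades and no prover is large. To do so, it must concede monopoly profit to a lone prover. If users can be large too, the two goals are incompatible.

**Future work.** We do not know whether the $\tilde O(n^{2/3})$ term can be reduced while keeping ex post guarantees against uncapped attacks. It also remains open whether an efficient market can deter both splitting and fake user tasks when provers have unbounded capacity.

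## Appendix A: Proof of Proposition 9

**Prices in competitive rounds.** Raising a non-leader's cost cannot increase $V$ or move its units forward, so $y_j$ is nonincreasing. IR for provers is immediate from the payment rules.

Let $I_0=\max\{k:c_k\le\rho_k\}\ge J$, and suppose $V>0$. Then $Q\le V+t\le I\le I_0$. Also $y_j(z)=0$ for $z>c_{V+t}$, because at least $V$ units of other bids are then cheaper. So a non-leader is paid at most $c_{V+t}\le c_{I_0}\le\rho_{I_0}$ per task. If there is a leader, then $Q\le V+t\le\max\{I,b\}\le J$. We obtain:

**(P)** In a competitive round, each allocated bid is paid at most $\rho_k$ per task for some $k\ge Q$. For non-leaders $k=I_0$, and for the leader $k\ge J$.

**Users and budget balance.** In a competitive round, the assignments and the type of the round are unchanged as long as the reserves $\rho_k$ with $k\ge\max\{I,b\}$ are unchanged. Since $Q\le\max\{I,b\}$, a served user who raises its bid changes none of these and remains served.

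In a monopoly round, an open side has true demand at least its procurement curve. Indeed, if it has $a'<a(z)$ bids of at least $z$, then openness at $k=a'+a(z)\le2a(z)$ gives $a'\ge a(z)-\sqrt{8a(z)\Lambda}$.

Served users in a monopoly round have overall rank at most $b$, because $b/2-\sqrt{b\Lambda}\ge b/4\ge t$. If such a user raises its bid, the reserves $\rho_k$ with $k\ge b$ are unchanged, so $J<b$ still holds. Its side stays open and keeps the same curve, so the user remains served.

The mechanism is therefore monotone, and critical bids give UDSIC and IR. All winning bids of a user lead to the same type of round and the same quantity in its auction. In a competitive round each served user thus pays $f_{Q+1}$, which covers the prices in (P). In a monopoly round, the arguments of Propositions 1 and 2 give BB on each side.

**The leader's monopoly utility.** We claim that a truthful leader $(t,p)$ in a monopoly round has expected utility at least

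$$y(\rho_k-p)\qquad\text{for all }k\text{ and }1\le y\le\min\{k,t\}. \tag{5}$$

By Hoeffding's inequality, both sides are open with probability at least $1-2ne^{-2\Lambda}\ge1-1/n$. The function $(a-\sqrt{8a\Lambda})^+$ is nondecreasing. So on this event, both curves are at least $l/2-4\sqrt{l\Lambda}-1$ at price $f_l$, for every $l$. A lone prover is paid $qw_q$ for $q$ tasks. Across the two sides, the leader can therefore sell at least

$$\min\{t,\ l-8\sqrt{l\Lambda}-3\}\ge\min\{t,\ l-m(l)\}$$

tasks at a price of at least $f_l$.

We may assume $\rho_k>p$. Let $l$ attain the maximum defining $\rho_k$, and put $x=(k+m(l)-l)^+/k<1$. The quantity above is at least $(1-x)y$. Expected utility is thus at least

$$(1-1/n)(1-x)\,y\,(f_l-p)\ge y(f_l-p-x-1/n)=y(\rho_k-p).$$

**Split-proofness.** Fix a prover $(s,p)$, the other provers' bids $O$, and a capped attack.

*Case 1: $s$ exceeds every capacity in $O$.* The truthful bid is the leader. Let $J_O$ and $b_O$ be the values of $J$ and $b$ under truthful bidding. Under the attack, $b\le b_O$ and $I_0\ge J_O$. If the attacker owns the leader, then also $J\ge J_O$.

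Suppose the attack causes a monopoly round. The attacker gets nothing unless it owns the leader. If it does, then $J_O\le J<b\le b_O$, so truthful bidding also causes a monopoly round. That round has the same curves and open sides, and the prover receives its best quantity subject to weakly larger capacities. The attack gains nothing.

Suppose instead that the attack causes a competitive round and sells $y\ge1$ tasks, where $y\le s$. By (P), it earns at most $y(\rho_k-p)$ for some $k\ge\max\{y,J_O\}$. If $J_O\ge b_O$, the truthful leader is offered at least $\rho_k$ per task for $s$ tasks. Otherwise (5) applies. Again the attack gains nothing.

*Case 2: some bid in $O$ has capacity at least $s$.* Then $t$ is fixed and the attacker never owns the leader. Since $y_k$ is nonincreasing, identity $k$ contributes at most $\int_p^1y_k(\max\{z,p_k\})\,dz$ to the attacker's utility.

Fix $z$ different from all declared costs. Let $V_z$ be the value of $V$ when the attacker submits only $(s,z)$. That bid is assigned $\min\{s,(V_z-S_O(z))^+\}$ tasks, and the integral of this quantity over $[p,1]$ is the truthful utility. It therefore suffices to show

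$$\sum_k y_k(\max\{z,p_k\})\le\min\{s,(V_z-S_O(z))^+\}. \tag{6}$$

The bound $s$ holds because the attack is capped. Let $k$ be the last identity in the sorted order with a positive term, and consider the profile in which it bids $\max\{z,p_k\}$. There $V>0$ and $c_{I+t}\ge c_V\ge z$. Replacing all the attacker's bids by $(s,z)$ does not reduce supply at any price of at least $z$, so it does not increase $c_{I+t}$. Hence $V\le V_z$.

In that profile, identity $k$ is preceded by all earlier identities of the attacker and by all bids of $O$ with cost at most $z$. Its term is thus at most $V_z-S_O(z)$ minus the capacities of those earlier identities. Their own terms are at most their capacities, which proves (6).

**Loss.** In a monopoly round, $V=0$ and welfare is nonnegative. In a competitive round, non-leaders supply all but at most $t$ of the $V$ cheapest units, and any task that the leader proves costs at most $f_{Q+1}$. In both cases welfare is at least $\sum_{i\le V}(f_i-c_i)-t$. With $k=I+1$, the loss is therefore at most

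$$2t+b+\sum_{k+t\le i\le K}(f_i-c_i).$$

Suppose the sum is nonempty. By the maximality of $I$, we have $c_{k+t}>\rho_k$. Taking $l=k+1$ in the definition of $\rho_k$ shows that each term is at most $\min\{1,m(k+1)/k\}+1/n$.

Let $l$ be the least integer with $l-m(l)\ge k$, so that $l=k+O(\sqrt{k\Lambda}+\Lambda)$. If $l\le n$, then $\rho_k\ge f_l-1/n$, and each term with $i\ge l$ is at most $1/n$. If $l>n$, there are no such terms. The sum is thus at most

$$1+O(\sqrt{k\Lambda}+\Lambda)\cdot\min\{1,O(\sqrt{\Lambda/k})\}=O(\Lambda).$$

Since $b=4t+O(\Lambda)$ and $t=s_{\max}$, the loss is at most $6s_{\max}+O(\log n)$. ∎
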